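\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}_n}
\newcommand{\w}[1]{\widehat{#1}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf On an elementary proof of the asymptotics\\ in the extended promotion time cure model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the nonparametric maximum likelihood estimator in the cure model of \citet{PVE}. These authors obtain its consistency, its asymptotic linearity and its Gaussian limit on the whole half-line by empirical process theory. The classical martingale proofs for Cox-type models do not cover this result, because the log partial likelihood need be neither concave nor twice differentiable. We give a short proof under the original assumptions. A single expansion yields both the regression parameter and the cumulative hazard. Its remainder is controlled by rounding the estimator to a grid of polylogarithmic size and adding up second moments. No entropy integral, Donsker theorem, martingale central limit theorem or Hessian matrix is needed.
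\end{abstract}

\section{Introduction}

In survival analysis, the effect of a covariate $X$ on a lifetime $T$ is most often described by the model of \citet{Cox}, in which the conditional cumulative hazard is $\exp(\gamma^\top X)\Lambda(t)$. The vector $\gamma$ is estimated by partial likelihood and $\Lambda$ by the Breslow estimator. The large sample theory of both goes back to \citet{Tsiatis} and \citet{AG}.

When some subjects are cured, $T$ is infinite with positive probability and the cumulative hazard is bounded. This leads to the \textit{promotion time cure model} \citep{YT}, and to the extension proposed by \citet{PVE},
\begin{align*}
\mathcal P=\big\{(t,x)\mapsto S(t|x)=\exp(-g(\gamma,x)\theta F(t))\ :\ \gamma\in\R^q,\ \theta>0,\ F\in\mathcal F\big\}.
\end{align*}
Here $g$ is a known positive function and $\mathcal F$ is the set of absolutely continuous distribution functions on $\R_{\geq0}$. The main theorem of that paper, stated as its Propositions 2--4, concerns the \textit{nonparametric maximum likelihood estimator} (NPMLE) of $\gamma$ and $\Lambda=\theta F$. It says that the NPMLE is consistent, asymptotically linear and asymptotically Gaussian, uniformly on $\R_{\geq0}$, with an explicit covariance. A revised version of the paper appeared as \citet{BEPV}; our numbering and comparisons refer to the 2018 text.

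The difficulty is that the estimator $\w\gamma$ appears inside martingale integrals. It depends on the whole sample, so the integrands are not predictable and their second moments cannot be computed by isometry. For the exponential link, one can avoid the problem by concavity \citep{HP}. For a twice differentiable link, one can expand the score and study the observed information \citep{AG,PS}. In $\mathcal P$, however, $g$ is only assumed to have a Lipschitz gradient. The original proof therefore establishes equicontinuity over classes of functions containing the integrands, and rests on seven lemmas on empirical processes. Is this machinery needed?

The purpose of this paper is to show that it is not. The simplifications are the following.
\begin{enumerate}[(i)]
\item The score and the estimator of $\Lambda$ are treated as coordinates of one integral. One expansion, (\ref{B1}) below, gives the rate of convergence and both linear representations.
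\item The lack of predictability is removed by rounding $\w\gamma-\gamma_0$ with relative precision $1/\log n$. The rounded vector takes $O(\log^{2q}n)$ values, and each contributes a normalized second moment of order $1/n$. These moments can simply be added (Lemma \ref{lem:round}). No preliminary rate is required.
\item The functional limit follows from Doob's inequality and the central limit theorem for i.i.d.\ vectors.
\end{enumerate}

Section \ref{s2} sets up the model and the estimator, and relates the argument to earlier ones. Section \ref{s3} states the results. The Appendix proves them, without using any lemma of \citet{PVE}.

\section{The setting and the estimator}\label{s2}

\subsection{Framework}

Let $T\in[0,\infty]$ be the lifetime, $C$ the censoring time and $X\in\mathcal S\subseteq\R^d$ the covariate. We observe $n$ independent copies $(Y_i,\delta_i,X_i)$ of $(Y,\delta,X)$, where $Y=T\wedge C$ and $\delta=\one\{T\leq C,\,T<\infty\}$. The true survival function is $\exp(-g(\gamma_0,x)\Lambda_0(t))$, with $\Lambda_0=\theta_0F_0$, $\theta_0>0$ and $F_0\in\mathcal F$. We write $g_\gamma=g(\gamma,\cdot)$ and shorten the subscript $\gamma_0$ to $0$. Gradients are taken in $\gamma$, and $|\cdot|$ is the Euclidean norm.

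Assumption (H1) of Section \ref{s3} is in force throughout. It makes $T$ and $C$ independent given $X$, and provides a finite $\tau$ after which no event occurs, so that $\Lambda_0(\tau)=\theta_0$. Put
\begin{align*}
N(y)=\delta\one\{Y\leq y\},\qquad R(u)=\one\{Y\geq u\},\qquad M(y)=N(y)-\int_0^y g_0(X)R(u)\,d\Lambda_0(u),
\end{align*}
and let $N_i,R_i,M_i$ be the copies for the $i$th subject. The measures $d\Lambda_0$, $dN_i$ and $dM_i$ are carried by $[0,\tau]$, so the values of $R$ beyond $\tau$ play no role. For indefinite integrals against these measures, the supremum norm $\|\cdot\|$ over $[0,\tau]$ is also the supremum norm over $\R_{\geq0}$. Conditioning on $X$ gives, for measurable $f\geq0$,
\begin{align}\label{eq:mean}
E[\delta f(X,Y)]=\int E[f(X,u)g_0(X)R(u)]\,d\Lambda_0(u).
\end{align}

We use the following textbook facts \citep[Theorem 1.3.1 and Chapter 2]{FH}. Consider the filtration generated at time $y$ by all the covariates and by the events and censorings up to $y$. The $M_i$ are orthogonal martingales with predictable variations $\int_0^y g_0(X_i)R_i\,d\Lambda_0$. For a vector function $\psi(x,u)$, which may depend symmetrically on the sample, define pathwise
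\begin{align*}
\M\psi(y)=n^{-1}\sum_{i=1}^n\int_0^y\psi(X_i,u)\,dM_i(u).
\end{align*}
If the $\psi(X_i,\cdot)$ are predictable and the right side of (\ref{eq:doob}) is finite, then $\M\psi$ is a centered square integrable martingale, and the isometry and Doob's $L_2$ inequality give
\begin{align}
E[\M\psi(y)\,\M\psi(y')^\top]&=n^{-1}\int_0^{y\wedge y'}E[(\psi\psi^\top)(X_1,u)g_0(X_1)R_1(u)]\,d\Lambda_0(u),\label{eq:iso}\\
E\|\M\psi\|^2&\leq 4n^{-1}\int E[|\psi(X_1,u)|^2g_0(X_1)]\,d\Lambda_0(u).\label{eq:doob}
\end{align}

\subsection{The NPMLE}

Let $P_n$ denote the average over the $n$ observations, and set
\begin{align*}
\w Q_\gamma(u)=P_n[g_\gamma(X)R(u)],\qquad Q_\gamma(u)=E[g_\gamma(X)R(u)].
\end{align*}
The estimator of \citet{PVE} is
\begin{align}\label{eq:npmle}
\w\gamma\in\underset{\gamma\in B}{\text{argmax}}\ \ell_n(\gamma),\qquad
\ell_n(\gamma)=P_n\Big[\delta\log\frac{g_\gamma(X)}{\w Q_\gamma(Y)}\Big],\qquad
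\w\Lambda(y)=n^{-1}\sum_{i=1}^n\frac{N_i(y)}{\w Q_{\w\gamma}(Y_i)}.
\end{align}
As in their consistency proof, the maximum is over the compact set $B$ of (H3); any measurable maximizer may be used. The estimator of $\theta_0$ is $\w\theta=\w\Lambda(\tau)$. That of the cure probability $p_0(x)=\exp(-g_0(x)\theta_0)$ is $\w p(x)=\exp(-g_{\w\gamma}(x)\w\theta)$.

\subsection{Link with other proofs}

\subsubsection{Cox-type models}

The counting process approach is that of \citet{AG}. \citet{HP} shorten it for $\w\gamma$ by concavity, and \citet{LN} obtain a sharper representation of the Breslow estimator by entropy bounds. These treatments use the exponential link. The closest martingale proof is that of \citet{PS}, for a twice differentiable function of $\gamma^\top x$. It needs additional conditions for the convergence of the observed information, and it relies on the martingale central limit theorem. Both steps disappear here. The first is in fact unavailable: with bounded covariates, the link $\exp(\gamma^\top x\,|\gamma^\top x|)$ satisfies (H4) and (H6) but is not twice differentiable.

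\subsubsection{The extended cure model}

From \citet{PVE} we keep the plan of the consistency proof, which goes back to \citet{Wald}, and the device of compensating $N_i$ with $g_\gamma$ in place of $g_0$. Their seven technical lemmas use bracketing and uniform entropy, VC classes, preservation theorems, total variation bounds and a theorem on empirical processes indexed by estimated functions. We replace them by (\ref{eq:doob}) and the two short lemmas of Appendix \ref{appC}, together with Doob's maximal inequality for tightness.

The replacements have classical origins. Rounding an estimator that is already $\sqrt n$-consistent is Le Cam's device \citep[see][Section 5.7]{vdV}. Combining a geometric mesh with second moments is the idea of \citet[Lemma 3]{Huber}, and Lemma \ref{lem:round} is a simple Lipschitz form of it. That tightness of martingales can be deduced from their finite dimensional limits was shown by \citet{Loynes}; we prove the case we need. Our contribution is to reduce the whole theorem to these elementary arguments.

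\section{Asymptotics}\label{s3}

Assumptions (H1)--(H6) are those of \citet{PVE}, whose functions $m_1,M_1,M_2$ are called $m,G,\dot G$ here. Their use of the $\ell_1$ norm only changes constants. The five statements of this section are their Propositions 2--4 and Corollaries 5--6, with consistency strengthened to almost sure convergence.

\subsection{Consistency of $\w\gamma$}

\begin{enumerate}
\item[(H1)] Given $X$, the times $T$ and $C$ are independent. There is a finite $\tau$ such that $P(\tau<T<\infty)=0$ and, almost surely, $P(C>\tau|X)>0$ and $P(T=\infty|X)>0$.
\item[(H2)] If $g_0(X)/g_\gamma(X)$ is almost surely constant, then $\gamma=\gamma_0$.
\item[(H3)] The set $B\subset\R^q$ is compact and $\gamma_0$ is one of its interior points.
\item[(H4)] For $\gamma,\gamma'\in B$, we have $0<m\leq g_\gamma\leq G$ and $|g_\gamma-g_{\gamma'}|\leq c_1|\gamma-\gamma'|$ on $\mathcal S$. Here $m,G,c_1$ are functions of $x$, and $|\log m|$, $|\log G|$, $G^2$, $c_1^2$ are integrable for the law of $X$.
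\end{enumerate}

\begin{proposition}\label{p1}
Under (H1)--(H4), $\w\gamma\to\gamma_0$ almost surely.
\end{proposition}

\subsection{Asymptotic normality of $\w\gamma$}

Let $d_\gamma=\nabla g_\gamma/g_\gamma$ and $h_0(u)=E[\nabla g_0(X)R(u)]/Q_0(u)$. Under (H6), $h_0$ is the gradient of $\log Q_\gamma$ at $\gamma_0$. Define
\begin{align*}
I_0&=\int E\big[\{d_0(X)-h_0(u)\}\{d_0(X)-h_0(u)\}^\top g_0(X)R(u)\big]\,d\Lambda_0(u),\\
U_n&=n^{-1/2}\sum_{i=1}^n\int\{d_0(X_i)-h_0(u)\}\,dM_i(u).
\end{align*}
\begin{enumerate}
\item[(H5)] The matrix $I_0$ is invertible.
\item[(H6)] The function $g$ is differentiable in $\gamma$. For $\gamma,\gamma'\in B$, we have $|\nabla g_\gamma|\leq\dot G$ and $|\nabla g_\gamma-\nabla g_{\gamma'}|\leq c_2|\gamma-\gamma'|$ on $\mathcal S$, where the following functions of $x$ are integrable:
\begin{align*}
c_2^2,\qquad \dot G,\qquad \dot G^2/m,\qquad (c_2+\dot G)^2G/m^2,\qquad \dot G^2(c_1+G)^2G/m^4.
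\end{align*}
\end{enumerate}

\begin{proposition}\label{p2}
Under (H1)--(H6), $n^{1/2}(\w\gamma-\gamma_0)=I_0^{-1}U_n+o_\PP(1)$, and this vector converges in distribution to $\mathcal N(0,I_0^{-1})$.
\end{proposition}

\subsection{Weak convergence of $\w\Lambda$}

Define
\begin{align*}
W_n(y)=n^{-1/2}\sum_{i=1}^n\int_0^y\frac{dM_i}{Q_0},\qquad H(y)=\int_0^yh_0\,d\Lambda_0,\qquad v(y)=\int_0^y\frac{d\Lambda_0}{Q_0}.
\end{align*}

\begin{proposition}\label{p3}
Under (H1)--(H6),
\begin{align*}
\sup_{y\geq0}\Big|n^{1/2}\{\w\Lambda(y)-\Lambda_0(y)\}-\big\{W_n(y)-H(y)^\top n^{1/2}(\w\gamma-\gamma_0)\big\}\Big|=o_\PP(1).
\end{align*}
Moreover, $W_n$ and $n^{1/2}(\w\gamma-\gamma_0)$ are asymptotically independent, and $n^{1/2}(\w\Lambda-\Lambda_0)$ converges weakly in $\ell^\infty(\R_{\geq0})$. The limit is tight, centered and Gaussian, with covariance $v(y\wedge y')+H(y)^\top I_0^{-1}H(y')$.
\end{proposition}

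\subsection{The estimators of $\theta_0$ and of the cure rate}

Taking $y=\tau$ in Proposition \ref{p3} gives the first corollary. The delta method for the map $(\gamma,\theta)\mapsto\exp(-g_\gamma(x)\theta)$ then gives the second.

\begin{corollary}
Under (H1)--(H6), $n^{1/2}(\w\theta-\theta_0)$ is asymptotically normal with mean zero and variance $v(\tau)+H(\tau)^\top I_0^{-1}H(\tau)$.
\end{corollary}

\begin{corollary}
Let $x\in\mathcal S$ and $u_0(x)=\theta_0d_0(x)-H(\tau)$. Under (H1)--(H6),
\begin{align*}
n^{1/2}\{\w p(x)-p_0(x)\}=-p_0(x)g_0(x)\{W_n(\tau)+u_0(x)^\top I_0^{-1}U_n\}+o_\PP(1).
\end{align*}
The limit is normal with mean zero and variance $p_0(x)^2g_0(x)^2\{v(\tau)+u_0(x)^\top I_0^{-1}u_0(x)\}$.
\end{corollary}

The proofs need slightly less than is assumed. The integrability of $G^2$ can be replaced by that of $G$, and the integrability of $c_1^2$ and $c_2^2$ is never used.

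\appendix
\section*{Appendices}

Section \ref{appA} proves the propositions. It relies on two statements, (\ref{B1}) and (\ref{B2}), which are proved in Section \ref{appB}. Section \ref{appC} contains the two lemmas. By (H1), $E[R(\tau)|X]>0$ almost surely, so that
\begin{align}\label{eq:b}
0<b:=E[m(X)R(\tau)]\leq Q_\gamma(u)\leq E[G(X)],\qquad \gamma\in B,\ u\leq\tau.
\end{align}

\section{Proofs of the propositions}\label{appA}

\subsection{Proof of Proposition \ref{p1}}

Let $f_\gamma=\delta\log\{g_\gamma(X)/Q_\gamma(Y)\}$ and $\ell(\gamma)=Ef_\gamma$. By (H4), (\ref{eq:b}) and dominated convergence, $f_\gamma$ is continuous in $\gamma$ with an integrable envelope, and $\ell$ is continuous. Lemma \ref{lem:ulln} applied to $g_\gamma(X)$ shows that $\w Q_\gamma/Q_\gamma\to1$ uniformly on $B\times[0,\tau]$. The same lemma applied to $f_\gamma$, with $u=0$, then gives $\sup_B|\ell_n-\ell|\to0$ almost surely. Hence every limit point of $\w\gamma$ maximizes $\ell$, and it remains to show that $\gamma_0$ is the only maximizer.

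Put $r(x,u)=g_\gamma(x)Q_0(u)/\{g_0(x)Q_\gamma(u)\}$. By (\ref{eq:mean}), $E[\delta r(X,Y)]=\int Q_0\,d\Lambda_0=E\delta$. Therefore
\begin{align*}
\ell(\gamma)-\ell(\gamma_0)=E\big[\delta\{\log r(X,Y)-r(X,Y)+1\}\big]\leq0,
\end{align*}
with equality only if $E[\delta\one\{r(X,Y)\neq1\}]=0$. In that case (\ref{eq:mean}) provides some $u\leq\tau$ with $E[\one\{r(X,u)\neq1\}g_0(X)R(u)]=0$. Since $E[R(u)|X]>0$, we get $r(X,u)=1$ almost surely, and (H2) gives $\gamma=\gamma_0$. \qed

\subsection{Proof of Proposition \ref{p2}}

Consider the $\R^{q+1}$-valued functions
\begin{align*}
\w\phi_\gamma(x,u)=\begin{pmatrix}d_\gamma(x)-\nabla\w Q_\gamma(u)/\w Q_\gamma(u)\\ 1/\w Q_\gamma(u)\end{pmatrix},\qquad
\phi(x,u)=\begin{pmatrix}d_0(x)-h_0(u)\\ 1/Q_0(u)\end{pmatrix}.
\end{align*}
With $\mathbf e=(0,\ldots,0,1)^\top$, define
\begin{align*}
\Psi_n(\gamma,y)=n^{-1}\sum_{i=1}^n\int_0^y\w\phi_\gamma(X_i,u)\,dN_i(u)-\Lambda_0(y)\mathbf e,\qquad
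D(y)=\int_0^yE[\phi\,\nabla g_0^\top R]\,d\Lambda_0.
\end{align*}
We prove in Section \ref{appB} that, for any random sequence $t_n$ tending to $0$ in probability,
\begin{align}\label{B1}
\big\|\Psi_n(\gamma_0+t_n,\cdot)-\M\phi+Dt_n\big\|=o_\PP(|t_n|+n^{-1/2}).\tag{B.1}
\end{align}

Take $t_n=\w\gamma-\gamma_0$, and read the first $q$ coordinates of (\ref{B1}) at $y=\tau$. Those of $\Psi_n(\w\gamma,\tau)$ form $\nabla\ell_n(\w\gamma)$, which vanishes with probability tending to one by Proposition \ref{p1} and (H3). Those of $\M\phi(\tau)$ form $n^{-1/2}U_n$. The definition of $h_0$ gives
\begin{align}\label{eq:orth}
E[\{d_0(X)-h_0(u)\}g_0(X)R(u)]=0,
\end{align}
so the first $q$ rows of $D(\tau)$ form $I_0$. Thus
\begin{align*}
I_0t_n=n^{-1/2}U_n+o_\PP(|t_n|+n^{-1/2}).
\end{align*}
By (\ref{eq:iso}) and the central limit theorem, $U_n$ converges in distribution to $\mathcal N(0,I_0)$. By (H5), it follows that $(1-o_\PP(1))|t_n|\leq O_\PP(n^{-1/2})$. Hence $t_n=O_\PP(n^{-1/2})$ and the remainder is $o_\PP(n^{-1/2})$. \qed

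\subsection{Proof of Proposition \ref{p3}}

Now read the last coordinate of (\ref{B1}), with the same $t_n$. For $\Psi_n(\w\gamma,\cdot)$, $\M\phi$ and $Dt_n$, this coordinate is $\w\Lambda-\Lambda_0$, $n^{-1/2}W_n$ and $H^\top t_n$ respectively. Since $t_n=O_\PP(n^{-1/2})$, we obtain the stated representation. We prove in Section \ref{appB} that
\begin{align}\label{B2}
(U_n,W_n)\text{ converges weakly to }(U,W)\text{ in }\R^q\times\ell^\infty(\R_{\geq0}),\tag{B.2}
\end{align}
where $U$ and $W$ are independent, tight, centered and Gaussian, with covariances $I_0$ and $v(y\wedge y')$. As $H$ is bounded, Proposition \ref{p2} and the continuous mapping theorem show that $n^{1/2}(\w\Lambda-\Lambda_0)$ converges weakly to $W-H^\top I_0^{-1}U$. This process has the stated covariance. \qed

\section{Proofs of the statements (\ref{B1}) and (\ref{B2})}\label{appB}

\paragraph{Proof of (\ref{B1}):}
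We may restrict $\gamma$ to a closed ball $V\subset B$ with center $\gamma_0$ and radius at most $1$. We write $\lesssim$ for an inequality up to a deterministic constant that does not depend on $n$, on the parameters or on $(x,u)$.

\medskip\noindent\textit{Step 1: bounds on the integrand.}
Let $K=1+(c_2+\dot G)/m+c_1\dot G/m^2$. By (H4) and (H6), $E[K^2G]<\infty$. As functions of $\gamma\in V$, both $g_\gamma$ and $\nabla g_\gamma$ are bounded by $KG$ and are $KG$-Lipschitz. The quotient $d_\gamma$ is bounded by $K$, and it is $K$-Lipschitz because
\begin{align*}
d_\gamma-d_{\gamma'}=\frac{\nabla g_\gamma-\nabla g_{\gamma'}}{g_\gamma}+\frac{(g_{\gamma'}-g_\gamma)\nabla g_{\gamma'}}{g_\gamma g_{\gamma'}}.
\end{align*}
Redefine $\w\phi_\gamma(\cdot,u)$ to be zero unless
\begin{align}\label{eq:good}
P_n[mR(u)]\geq b/2\qquad\text{and}\qquad P_n[K^2G]\leq2E[K^2G].
\end{align}
This does not affect (\ref{B1}). Indeed, almost surely for large $n$, (\ref{eq:good}) holds at $u=\tau$ by the law of large numbers, and hence at every $u\leq\tau$. Under (\ref{eq:good}), $\w Q_\gamma(u)\geq b/2$, while $\w Q_\gamma(u)$ and $\nabla\w Q_\gamma(u)$ are bounded and Lipschitz in $\gamma$ with constant $2E[K^2G]$. Consequently, for every sample,
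\begin{align}\label{eq:bounds}
|\phi|+|\w\phi_\gamma|\lesssim K,\qquad |\w\phi_\gamma-\w\phi_{\gamma'}|\lesssim K|\gamma-\gamma'|.
\end{align}
For fixed $\gamma$, $\w\phi_\gamma(X_i,u)$ is a function of $(X_j,R_j(u))_{j\leq n}$, so it is predictable.

\medskip\noindent\textit{Step 2: an identity.}
Suppose that (\ref{eq:good}) holds on $[0,\tau]$. Then $P_n[\w\phi_\gamma g_\gamma R]=\mathbf e$ by the definition of $\w\phi_\gamma$. Substituting $dN_i=dM_i+g_0(X_i)R_i\,d\Lambda_0$ therefore gives
\begin{align}\label{eq:identity}
\Psi_n(\gamma,\cdot)-\M\phi=\M(\w\phi_0-\phi)+\M(\w\phi_\gamma-\w\phi_0)-\int_0^{\cdot}P_n[\w\phi_\gamma(g_\gamma-g_0)R]\,d\Lambda_0.
\end{align}

\medskip\noindent\textit{Step 3: the three terms.}
For each $u\leq\tau$, the law of large numbers shows that $(\w\phi_0-\phi)(X_1,u)\to0$ almost surely. By (\ref{eq:doob}), (\ref{eq:bounds}) and dominated convergence, $nE\|\M(\w\phi_0-\phi)\|^2\to0$. The first term on the right of (\ref{eq:identity}) is thus $o_\PP(n^{-1/2})$.

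For the second term, let $Z_n(t)=\|\M(\w\phi_{\gamma_0+t}-\w\phi_0)\|$. Combining (\ref{eq:bounds}) first with (\ref{eq:doob}), and then with $\int|dM_i|\leq\delta_i+\theta_0G(X_i)$, gives
\begin{align*}
E[Z_n(t)^2]\lesssim|t|^2/n,\qquad |Z_n(t)-Z_n(s)|\lesssim|t-s|\,P_n[K(\delta+\theta_0G)].
\end{align*}
By (\ref{eq:mean}), the last average has expectation at most $2\theta_0E[KG]<\infty$. Lemma \ref{lem:round} yields $Z_n(t_n)=o_\PP(|t_n|+n^{-1/2})$.

For the third term, write $\gamma=\gamma_0+t$. By Step 1,
\begin{align*}
|\w\phi_\gamma(g_\gamma-g_0)-\w\phi_0\nabla g_0^\top t|
\leq|\w\phi_\gamma-\w\phi_0|\,|g_\gamma-g_0|+|\w\phi_0|\,|g_\gamma-g_0-\nabla g_0^\top t|\lesssim K^2G|t|^2.
\end{align*}
Under (\ref{eq:good}), the integral in (\ref{eq:identity}) is therefore $D_n(y)t+O(|t|^2)$, uniformly in $y$, where
\begin{align*}
D_n(y)=\int_0^yP_n[\w\phi_0\nabla g_0^\top R]\,d\Lambda_0.
\end{align*}
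This integrand is bounded by a constant, because it vanishes when (\ref{eq:good}) fails. For each $u$, it converges almost surely to $E[\phi\nabla g_0^\top R]$, by the law of large numbers for the sample means of which it is composed. Bounded convergence gives $E\|D_n-D\|\to0$. At $t=t_n$, the integral in (\ref{eq:identity}) is thus $Dt_n+o_\PP(|t_n|)$, uniformly in $y$. This proves (\ref{B1}). \qed

\paragraph{Proof of (\ref{B2}):}
We use the basic criterion for weak convergence in $\ell^\infty$ \citep[Theorem 18.14]{vdV}. Bounded processes converge weakly to a tight limit if two conditions hold. First, their finite dimensional distributions converge. Second, for all $\epsilon,\eta>0$, the index set has a finite partition such that the probability of an oscillation larger than $\epsilon$ on some cell has upper limit at most $\eta$. We regard the coordinates of $U_n$ as $q$ additional indices.

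The pair $(U_n,W_n)$ is a normalized sum of centered i.i.d.\ terms. By (\ref{eq:iso}) with $\psi=\phi$, the covariances of $U_n$ and $W_n$ are $I_0$ and $v(y\wedge y')$, and by (\ref{eq:orth}) their cross covariance is zero. The central limit theorem gives the finite dimensional convergence, and the independence of the limits.

Since $v$ is continuous, for each $k$ there are $0=y_0<\cdots<y_k=\tau$ with $v(y_j)-v(y_{j-1})=\sigma^2:=v(\tau)/k$. Let $\xi$ be standard normal. Doob's maximal inequality for the submartingale $(|W_n(y)-W_n(y_{j-1})|-\epsilon)_+$ gives
\begin{align*}
\PP\Big(\sup_{y_{j-1}\leq y\leq y_j}|W_n(y)-W_n(y_{j-1})|>2\epsilon\Big)
&\leq\epsilon^{-1}E\big(|W_n(y_j)-W_n(y_{j-1})|-\epsilon\big)_+\\
&\longrightarrow\epsilon^{-1}E(|\sigma\xi|-\epsilon)_+\ \leq\ 3\sigma^4/\epsilon^4.
\end{align*}
The expectations converge because the increments converge in distribution and have bounded second moments. The last inequality uses $(a-\epsilon)_+\leq a^4/\epsilon^3$ for $a\geq0$. Summing over $j$, the probability of an oscillation larger than $4\epsilon$ on some cell has upper limit at most $3v(\tau)^2/(k\epsilon^4)$. This is arbitrarily small for large $k$, and $W_n$ is constant on $[\tau,\infty)$. \qed

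\section{Two elementary lemmas}\label{appC}

The first lemma is the classical uniform law of large numbers. It is used only for consistency.

\begin{lemma}\label{lem:ulln}
Let $f_\gamma=f_\gamma(Y,\delta,X)$ be real and continuous in $\gamma\in B$, with $E\sup_B|f_\gamma|<\infty$. Then, almost surely,
\begin{align*}
\sup_{\gamma\in B,\ u\leq\tau}\big|P_n[f_\gamma R(u)]-E[f_\gamma R(u)]\big|\longrightarrow0.
\end{align*}
\end{lemma}

\begin{proof}
For fixed $\gamma$, the functions $u\mapsto P_n[f_\gamma^\pm R(u)]$ are monotone, and the strong law applies to their values and to their one-sided limits. They therefore converge uniformly, as in the Glivenko--Cantelli theorem for distribution functions. Let $\omega_\epsilon=\sup_{|\gamma-\gamma'|\leq\epsilon}|f_\gamma-f_{\gamma'}|$. Using a finite $\epsilon$-net of $B$, the upper limit of the supremum in the statement is almost surely at most $2E\omega_\epsilon$. This tends to zero with $\epsilon$, by uniform continuity and dominated convergence.
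\end{proof}

The second lemma is the rounding argument, after \citet{Huber}.

\begin{lemma}\label{lem:round}
Let $Z_n(t)$ be real random variables indexed by a ball $\{t\in\R^q:|t|\leq\rho\}$, with $\rho\leq1$. Suppose that, for all $s,t$ in the ball,
\begin{align*}
E[Z_n(t)^2]\leq\kappa|t|^2/n,\qquad |Z_n(t)-Z_n(s)|\leq L_n|t-s|,
\end{align*}
where $\kappa$ is a constant and $L_n=O_\PP(1)$. Then $\sup_t|Z_n(t)|/(|t|+n^{-1/2})=o_\PP(1)$.
\end{lemma}

\begin{proof}
Let $\epsilon_n=1/\log n$. Let $\Gamma_n$ be the set of points of the ball whose coordinates are all $0$ or of the form $\pm(1+\epsilon_n)^k/n$, $k=0,1,\ldots$ Each coordinate takes $O(\log^2n)$ values, so
\begin{align*}
A_n=\Big(\sum_{s\in\Gamma_n\setminus\{0\}}\frac{Z_n(s)^2}{|s|^2}\Big)^{1/2}\qquad\text{satisfies}\qquad E[A_n^2]=O\Big(\frac{\log^{2q}n}{n}\Big)\longrightarrow0.
\end{align*}
Given $t$, round each coordinate towards zero. This gives $s\in\Gamma_n$ with $|s|\leq|t|$ and $|t-s|\leq\epsilon_n|t|+\sqrt q/n$. As $Z_n(0)=0$ almost surely, we have, simultaneously for all $t$,
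\begin{align*}
|Z_n(t)|\leq|Z_n(s)|+L_n|t-s|\leq(A_n+\epsilon_nL_n)|t|+\sqrt q\,L_n/n.
\end{align*}
The supremum in the statement is thus at most $A_n+L_n(\epsilon_n+\sqrt{q/n})=o_\PP(1)$.
\end{proof}

\end{document}
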